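# Optimal Estimation of Bubble Growth: An Adaptive Approach to the Stochastic Nonlinear Autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic nonlinear autoregressive model describes bubbles that grow geometrically and collapse at unobserved times. Its quasi-maximum likelihood estimator is known to converge at rate $\sqrt n$ when the innovation is centered and has four moments. We remove all moment conditions and show that $\sqrt n$ is not the optimal rate for the growth coefficient when the series has infinite variance. For every positive innovation density, one estimator attains the rate given by the information in the uncollapsed periods. With finite-variance innovations, this rate is $\sqrt n$, $\sqrt{n\log n}$ or $n^{1/\alpha}$ for an explicit $\alpha<2$. If the series has infinite variance and the innovation has finite Fisher information, we also attain the exact asymptotic risk of an oracle who knows the collapse times and the innovation density. Asymptotically exact confidence intervals follow. Neither symmetry nor regular variation is assumed.

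## 1 Introduction

The speed at which a speculative bubble inflates determines how much is lost when it bursts. A stationary model with such a growth parameter goes back to Blanchard and Watson (1982), and its power tails are discussed by Lux and Sornette (2002). To obtain one-sided explosions, Yang, Li and Zhang (2024) propose the stochastic nonlinear autoregressive (SNAR) model
$$y_t=s_t\phi_0|y_{t-1}|+\varepsilon_t,\qquad t\in\mathbb Z,\tag{1}$$
where the $s_t$ are unobserved i.i.d. Bernoulli variables with mean $p_0$. Their Theorem 3 shows that the quasi-maximum likelihood estimator (QMLE) is $\sqrt n$-asymptotically normal if $\varepsilon_t$ has a positive density, zero mean and finite fourth moment. To our knowledge, this is the strongest estimation result available for (1).

Work on related models suggests that more is possible. For linear autoregressions with regularly varying innovations of infinite variance, Davis, Knight and Liu (1992) obtain rates faster than $\sqrt n$. Adaptation to an unknown innovation density is achieved by Bickel (1982) and Kreiss (1987) in locally asymptotically normal settings, and by Koul and Schick (1996) for a random coefficient autoregression. Closest in method is Koul and Pflug (1990), who construct adaptive versions of the estimator of Pitman (1939) for an explosive autoregression.

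These results do not cover (1), where the residuals cannot be computed and the largest observations end in collapses. Indeed, Johansen and Lange (2013) show that least squares in the infinite-variance Blanchard–Watson model converges to the reciprocal of the growth coefficient.

This paper makes three contributions.

First, we estimate $(\phi_0,p_0)$ with a normal limit at rate $\sqrt n$, without any moment or centering condition.

Second, under the same assumptions, we estimate $\phi_0$ at the rate
$$B_n=\Big(\sum_{t=1}^n s_ty_{t-1}^2\Big)^{1/2}.$$
This is faster than $\sqrt n$ exactly when $\mathbb Ey_t^2=\infty$, which can happen even with normal innovations.

Third, when $\mathbb Ey_t^2=\infty$ and the Fisher information is finite, we prove that this rate is optimal and attain the optimal risk. Thus, asymptotically, nothing is lost by not knowing $\{s_t\}$, $p_0$ or the innovation density.

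Section 2 determines the size of $B_n$. Section 3 treats estimation without moments, and Section 4 treats efficiency. Section 5 concludes. The proofs are in the Appendix.

## 2 Probabilistic Properties of the SNAR Model

Write $x_t=|y_{t-1}|$ and $\theta=(\phi,p)'$. The observations are $y_0,\dots,y_n$.

**Assumption 1.** The $\varepsilon_t$ are i.i.d. with a density $f>0$ on $\mathbb R$, and are independent of $\{s_t\}$.

**Assumption 2.** $\theta_0$ is interior to a compact set $\Theta\subset\{\phi\ne0,\ 0<p<1\}$.

Call $t$ a *reset* if $s_t=0$. Iterating (1) from the latest reset gives its unique solution, which is strictly stationary and ergodic. Let $z_0=\varepsilon_0$ and $z_j=\phi_0|z_{j-1}|+\varepsilon_j$ be the process without resets. If $|\phi_0|>1$ and $\mathbb E\varepsilon_t^2<\infty$, put $W=\lim_j|\phi_0|^{-j}|z_j|$.

**Theorem 1.** *Suppose Assumptions 1–2 hold.*

(i) *$\mathbb Ey_t^2=\infty$ if and only if $p_0\phi_0^2\ge1$ or $\mathbb E\varepsilon_t^2=\infty$. In all cases, $B_n^2/n\to p_0\mathbb Ey_t^2$ a.s.*

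(ii) *If $\mathbb E\varepsilon_t^2<\infty$ and $p_0\phi_0^2=1$, then $\max_{t\le n}x_t/B_n\to_p0$ and*
$$\frac{B_n^2}{n\log n}\to_p\gamma:=\frac{p_0(1-p_0)\mathbb EW^2}{\log(1/p_0)}\in(0,\infty).$$

(iii) *If $\mathbb E\varepsilon_t^2<\infty$ and $p_0\phi_0^2>1$, then $B_n/n^{1/\alpha}$ and its reciprocal are $O_p(1)$, where $\alpha=\log(1/p_0)/\log|\phi_0|\in(0,2)$.*

Part (iii) parallels the orders found by Johansen and Lange (2013) for the linear model.

## 3 Estimation without Moment Conditions

### 3.1 A Characteristic Function Method

Let $\chi$ be the characteristic function of $\varepsilon_t$, and let $g_\theta(z)=1-p+pe^{i\phi z}$. Then
$$\mathbb E(e^{iuy_t}\mid x_t)=\chi(u)g_{\theta_0}(ux_t).$$
We eliminate $\chi$ by a Fourier contrast, in the spirit of Butucea and Vandekerkhove (2014). For $(u,v)\in[0,1]\times[1,2]$, define
$$A_n(u,v)=\frac1n\sum_{t=1}^ne^{-vx_t+iuy_t},\qquad M_n(u,v;\theta)=\frac1n\sum_{t=1}^ne^{-vx_t}g_\theta(ux_t),$$
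$$G_n(\theta)(u,v)=A_n(u,v)M_n(u,1;\theta)-A_n(u,1)M_n(u,v;\theta).$$
With the inner product $\langle g,h\rangle=\mathrm{Re}\iint g\bar h\,du\,dv$, let
$$\tilde\theta=(\tilde\phi,\tilde p)'=\arg\min_{\theta\in\Theta}\|G_n(\theta)\|.$$
Define $M$ and $G$ by replacing each average with its expectation. Put $\dot G=\partial G(\theta_0)/\partial\theta$, $\Gamma=\langle\dot G,\dot G'\rangle$ and $\xi_t=-\Gamma^{-1}\langle\dot G,h_t\rangle$, where
$$h_t(u,v)=\{e^{-vx_t}M(u,1;\theta_0)-e^{-x_t}M(u,v;\theta_0)\}\{e^{iuy_t}-\chi(u)g_{\theta_0}(ux_t)\}.$$

**Theorem 2.** *If Assumptions 1–2 hold, then $\Gamma$ is nonsingular and $\sqrt n(\tilde\theta-\theta_0)\to_d\mathcal N(0,\mathbb E\xi_t\xi_t')$.*

### 3.2 A Rate-Optimal Method

We choose tuning constants from the beginning of the sample. Let $n_0=\lceil\sqrt n\rceil$ and $\hat H(z)=n_0^{-1}\sum_{t=1}^{n_0}(x_t\wedge z)^2$, and set
$$\tau=\hat H(\log n)^{1/2},\qquad k=\tau/\hat H(\tau)^{1/2},\qquad m=n_0+\lceil n/\sqrt k\rceil.$$
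Let $b$ solve $\sum_{m<t\le2m}(x_t^2/b^2\wedge1)=\sqrt k$. Put $a=\sqrt k\,b$ and $w_t=x_t\wedge b$. The $w_t$ are self-weights of the kind used by Ling (2005).

Next, tag each time by $\hat s_t=1\{|y_t-\tilde\phi x_t|<|y_t|\}$, and scan $t=3m+1,\dots,n$ in order. A *block* opens at any time $j$ with $x_j>b$ that is not already in a block. It ends at, and includes, the first $l\ge j$ with $\hat s_l=0$, or ends at $n$ if there is none. Let $\hat{\mathcal A}$ be the set of block times with $\hat s_t=1$. Let $\hat{\mathcal B}$ be the set of scanned times outside all blocks.

With $\Phi$ the standard normal distribution function, define
$$\hat\Psi(z)=\frac1n\sum_{j=1}^ne^{-x_j}\{\tilde p\Phi(z+\tilde\phi x_j)+(1-\tilde p)\Phi(z)\},\qquad\hat\nu(v)=\frac1n\sum_{j=1}^ne^{-x_j}\Phi(y_j-v).$$
Let $\bar\phi$ be the smallest zero of
$$U(\phi)=\sum_{t=3m+1}^nw_t\{\hat\Psi(y_t-\phi x_t)-\tilde p\hat\nu(0)-(1-\tilde p)\hat\nu(\phi x_t)\}.$$
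It exists because $U(-\infty)>0>U(\infty)$.

If $\sum_{\hat{\mathcal A}}x_t^2\le a^2$, take $\bar\phi$. Otherwise take the unique solution of
$$\sum_{t\in\hat{\mathcal A}}x_t\{\hat\Psi(y_t-\phi x_t)-\hat\nu(0)\}=0.\tag{2}$$
Let $\check\phi$ be the projection of the chosen value onto $[\tilde\phi-\tau/\sqrt n,\ \tilde\phi+\tau/\sqrt n]$. If a step is undefined, for example because $3m\ge n$, set $\check\phi=\tilde\phi$.

**Theorem 3.** *If Assumptions 1–2 hold, then $B_n(\check\phi-\phi_0)=O_p(1)$.*

**Remark 1.** In Cases II and III of the simulation design of Yang, Li and Zhang (2024), the rates are $\sqrt{n\log n}$ and about $n^{1.73}$. At their Hang Seng estimates, $\phi=1.026$ and $p=0.977$, the rate for model (1) is about $n^{1.10}$. The QMLE has rate $\sqrt n$ in all three cases.

## 4 Efficient Estimation and Confidence Intervals

**Assumption 3.** The density $f$ of Assumption 1 is absolutely continuous and $I=\int\psi^2f<\infty$, where $\psi=-f'/f$.

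A few observations may carry most of $B_n^2$, so the log-likelihood need not be nearly quadratic. We therefore use an estimated density on $\hat{\mathcal A}$, and a quadratic approximation only on $\hat{\mathcal B}$.

Let $T=n^{1/7}$, $r=\log k$ and $\eta=(\log n)^{-3}$. Fix a smooth $\kappa:\mathbb R\to[0,1]$, supported in $[-1,1]$, with $\kappa(0)=1$. Define
$$\hat\chi(u)=\frac{\sum_{t=1}^ne^{-x_t+iuy_t}\overline{g_{\tilde\theta}(ux_t)}}{\sum_{t=1}^ne^{-x_t}|g_{\tilde\theta}(ux_t)|^2},\qquad\hat f_h(z)=\frac1{2\pi}\int_{-h}^h\Big(1-\frac{|u|}h\Big)\hat\chi(u)e^{-iuz}du,$$
$$\hat f(z)=\hat f_T(z)1\{\hat f_T(z)>\eta,\ |z|\le\log n\},\qquad\hat\psi(z)=-\frac{\kappa(z/r)\hat f_r'(z)}{\hat f_r(z)+r^{-1/4}},$$
$$\hat\mu(v)=\frac1{2\pi}\int_{-T}^T\hat\chi(u)e^{-iuv}\int\hat\psi(z)e^{-iuz}dz\,du.$$
The function $\hat\mu$ centers the score and removes the bias caused by unobserved resets. Set
$$\hat S(\phi)=\sum_{t\in\hat{\mathcal B}}x_t\{\hat\psi(y_t-\phi x_t)-\tilde p\hat\mu(0)-(1-\tilde p)\hat\mu(\phi x_t)\},\qquad\hat J=\tilde p|\hat\mu'(0)|\sum_{t\in\hat{\mathcal B}}x_t^2+ab.$$
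Our inference is based on the probability density
$$\hat\pi(\phi)\propto\exp\Big\{(\phi-\bar\phi)\hat S(\bar\phi)-\tfrac12\hat J(\phi-\bar\phi)^2\Big\}\prod_{t\in\hat{\mathcal A}}\hat f(y_t-\phi x_t).$$
Put $\hat B^2=\sum_{\hat{\mathcal A}}x_t^2+\tilde p\sum_{\hat{\mathcal B}}x_t^2$. If a step is undefined, let $\hat\pi=\Phi'$ and $\hat B=1$.

Let the loss $\ell$ be even, continuous and nondecreasing on $[0,\infty)$, with $\ell(0)=0$, $\ell(\infty)=1$ and $\ell(u)>0$ for $u\ne0$. Our estimator $\hat\phi$ is the smallest maximizer of
$$\hat V(d)=\int\{1-\ell(\hat B(d-\phi))\}\hat\pi(\phi)\,d\phi.$$
To allow for nearly tied maximizers, we also define, for $\delta\in(0,1)$, a randomized estimator $\hat\phi^\delta$ with density proportional to $\{\hat V-(1-\delta)\max\hat V\}_+$.

Let $N_n=[\phi_0-n^{-1/2},\phi_0+n^{-1/2}]$. Keeping $p_0$ and $f$ fixed, write
$$R_n(\phi^\dagger,\phi)=\mathbb E_\phi\,\ell(B_n(\phi^\dagger-\phi)),$$
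and let $\bar R_n(\phi^\dagger)$ be its average over $\phi\in N_n$. The infima below range over all *oracle estimators*. These may use $y_0,\dots,y_n$ and $s_1,\dots,s_n$, and may depend on $p_0$, $f$ and $N_n$.

**Theorem 4.** *Suppose Assumptions 1–3 hold and $\mathbb Ey_t^2=\infty$ at $\phi_0$.*

(i) *Under any sequence of true values $\phi_n\in N_n$, $\int_{-\infty}^{\phi_n}\hat\pi$ converges in distribution to the uniform law on $[0,1]$.*

(ii) *$\bar R_n(\hat\phi)-\inf_{\phi^\dagger}\bar R_n(\phi^\dagger)\to0$, and $\liminf_n\inf_{\phi^\dagger}\bar R_n(\phi^\dagger)>0$.*

(iii) *For every $\delta\in(0,1)$,*
$$\limsup_n\Big\{\sup_{\phi\in N_n}R_n(\hat\phi^\delta,\phi)-\inf_{\phi^\dagger}\sup_{\phi\in N_n}R_n(\phi^\dagger,\phi)\Big\}\le\delta.$$

(iv) *Under $\phi_0$, $B_n(\hat\phi-\phi_0)=O_p(1)$. If $f$ is normal, or if $\mathbb E\varepsilon_t^2<\infty$ and $p_0\phi_0^2=1$, then $\sqrt I\,B_n(\hat\phi-\phi_0)\to_d\mathcal N(0,1)$.*

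**Remark 2.** By (i), quantiles of $\hat\pi$ give confidence intervals with asymptotically exact coverage, uniformly over $N_n$. No tail index has to be estimated. In the case of Theorem 1(ii), part (iv) gives $\sqrt{n\log n}(\hat\phi-\phi_0)\to_d\mathcal N(0,1/(\gamma I))$.

**Remark 3.** By (ii), even an oracle cannot improve the rate $B_n$. If instead $\mathbb Ey_t^2<\infty$, Lemma 3 below with $d_t=s_tx_t/\sqrt n$ and the martingale central limit theorem give local asymptotic normality at rate $\sqrt n$. So the rate of Theorem 3 is optimal there too, although we do not claim the optimal constant in that case.

## 5 Conclusions

The SNAR model can be estimated without moments, and the optimal rate for its growth coefficient is $B_n$. Under infinite variance, the latent states and the innovation density are asymptotically costless. These results are asymptotic, and the tuning constants grow slowly. Finite-sample tuning and the effect of estimating a trend remain to be studied.

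## Appendix A. Technical Proofs

We write $p=p_0$, and "w.p.a.1" means with probability approaching one. The positive constants $c,C$ may change from line to line. Put $H(z)=\mathbb E(x_t\wedge z)^2$ and $\Lambda(z)=H(z)/z^2$. The function $\Lambda$ decreases continuously from 1 to 0. A *cycle* runs from just after one reset up to and including the next.

### A.1 Preliminary Lemmas

**Lemma 1.** *The following bounds depend only on $p$.*

(i) *If $h_t$ is a fixed function of the $(s_i,\varepsilon_i)$ from the last reset before $t$ up to $t$, then $\mathrm{Var}(\sum_{t=1}^nh_t)\le Cn\mathbb Eh_t^2$.*

(ii) *Let $h_t(v)=h(v,x_t,y_t)$ be continuous and nondecreasing in $v$ on an interval, with $0\le h_t(v)\le w(x_t)\le b$. Then*
$$\sup_v\Big|\sum_{t=1}^n\{h_t(v)-\mathbb Eh_t(v)\}\Big|=O_p\big(\{n\mathbb Ew(x_t)^2\}^{1/2}+b\big).$$
*The same holds for nonincreasing functions.*

*Proof.* (i) For $j\ge1$, the variable $h_j(1-s_1\cdots s_{j-1})$ is independent of $h_0$, and so is $s_1\cdots s_{j-1}$. By Cauchy–Schwarz, $|\mathrm{Cov}(h_0,h_j)|\le p^{(j-1)/2}\mathbb Eh_0^2$.

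(ii) Let $Y_i(v)$, $\bar Y_i$ and $L_i$ be the sums of $h_t(v)$, $w(x_t)$ and 1 over the $i$th complete cycle. The odd cycles are i.i.d., and so are the even ones. The renewal reward formula gives $\mathbb EY_i(v)=\mathbb EL_i\,\mathbb Eh_t(v)$ and
$$\mathbb E\bar Y_i^2\le2\mathbb EL_i\sum_{j\ge0}\mathbb E\{w(x_0)w(x_j)s_0\cdots s_{j-1}\}\le C\mathbb Ew(x_t)^2.$$

Partition the range of $v$ so that $\mathbb E\{\bar Y_iY_i(v)\}$ increases by at most $\delta^2\mathbb E\bar Y_i^2$ on each piece. This gives at most $1+\delta^{-2}$ brackets of $L^2$ size $\delta\|\bar Y_i\|_2$. For an i.i.d. class with envelope $F$, the expected supremum of the empirical process is at most $C\int_0^{\|F\|_2}\{1+\log N_{[\,]}(\epsilon)\}^{1/2}d\epsilon$ (van der Vaart, 1998, Corollary 19.35). Doob's inequality extends this bound to the random number, at most $n$, of complete cycles.

Thus $\sup_v|\sum_i\{Y_i(v)-\mathbb EY_i(v)\}|$ has the stated order. So does $\sup_v\mathbb Eh_t(v)\,|\sum_i(L_i-\mathbb EL_i)|$. The two incomplete cycles contribute $O_p(b)$. $\square$

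Apply Markov's and Chebyshev's inequalities to $\sum_ts_t(x_t^2/z^2\wedge1)$, and recall that $y_t=\varepsilon_t$ at a reset. This gives
$$\mathbb P(B_n\ge z)\le n\Lambda(z),\qquad\mathbb P(B_n\le z)\le\frac C{n\Lambda(z)},\qquad\mathbb P(|\varepsilon_t|>z)\le C\Lambda(z).\tag{A.1}$$

**Lemma 2.** *Let $\rho=|\phi|$ range over a compact subset of $(1,\infty)$. For every starting value $z_0$, the recursion $z_j=\phi|z_{j-1}|+\varepsilon_j$ satisfies*
$$\mathbb P(|z_j|\ge c\rho^j|z_0|\text{ for all }j)\ge c.$$
*Consequently, under the coefficient $\phi$, $p^j\Lambda(z\rho^{-j})\le C\Lambda(z)$ for all $j\ge0$ and $z>0$.*

*Proof.* Let $X_j=|\varepsilon_j|(\rho|z_{j-1}|)^{-1}1\{|\varepsilon_j|\le2\rho|z_{j-1}|\}$. Then $|z_j|\ge\rho|z_{j-1}|(1-X_j)$. Fix $\delta>0$ with $\inf\rho(1-\delta)>1$, and let $\sigma$ be the first $j$ with $X_1+\dots+X_j>\delta$.

Suppose $|z_0|\ge A$. Before $\sigma$, the $|z_j|$ grow geometrically. Conditioning each term on its past and summing a geometric series,
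$$\mathbb E\sum_{j\le\sigma}X_j=\mathbb E\int\sum_{j\le\sigma}\frac{|e|1\{|e|\le2\rho|z_{j-1}|\}}{\rho|z_{j-1}|}f(e)\,de\le C\,\mathbb E(|\varepsilon_1|/A\wedge1).$$
For large $A$ this is at most $\delta/2$. Then $\sigma=\infty$ with probability at least $1/2$, and on that event $|z_j|\ge(1-\delta)\rho^j|z_0|$ for all $j$.

If $|z_0|<A$, first use the event $|\varepsilon_1|>2\rho A$, on which $|z_1|\ge\rho A$. The bound on $\Lambda$ follows by requiring $j$ consecutive steps without a reset. $\square$

The next lemma is the classical likelihood expansion, combined with the Hellinger tightness argument of Ibragimov and Has'minskii (1981).

**Lemma 3.** *Let Assumption 3 hold. Let $d_t=d_{nt}$ be determined by $s_t$ and the past, with $\sum_td_t^2=O_p(1)$. Then $Z(u)=\prod_tf(\varepsilon_t-ud_t)/f(\varepsilon_t)$ is tight in $C[-K,K]$ for each $K$. If also $\max_t|d_t|\to_p0$, then, uniformly on $[-K,K]$,*
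$$\log Z(u)=u\sum_td_t\psi(\varepsilon_t)-\tfrac12u^2I\sum_td_t^2+o_p(1).$$

*Proof.* By stopping, assume $\sum d_t^2\le C$. The affinity $A(h)=\int\{f(z-h)f(z)\}^{1/2}dz$ satisfies $1-A(h)\le Ih^2/8$. The variable $\{Z(u)Z(u')\}^{1/2}/\prod_tA((u-u')d_t)$ has mean one. Hence
$$\mathbb E\{Z(u)^{1/2}-Z(u')^{1/2}\}^2\le C(u-u')^2,$$
and Kolmogorov's criterion gives tightness.

Fix $u$ and let $X_t=\{f(\varepsilon_t-ud_t)/f(\varepsilon_t)\}^{1/2}-1$. Since $\sqrt f$ is differentiable in $L^2$, conditionally on $s_t$ and the past we have
$$\mathbb E\{X_t-ud_t\psi(\varepsilon_t)/2\}^2=o(d_t^2),\qquad2\mathbb EX_t=-\mathbb EX_t^2.$$
Truncating $\psi^2$ shows that $\sum d_t^2\{\psi^2(\varepsilon_t)-I\}\to_p0$ and $\max|d_t\psi(\varepsilon_t)|\to_p0$. Therefore $\max|X_t|\to_p0$ and
$$\sum X_t^2=\tfrac14u^2I\sum d_t^2+o_p(1),\qquad2\sum X_t=u\sum d_t\psi(\varepsilon_t)-\tfrac14u^2I\sum d_t^2+o_p(1).$$
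Expanding $2\sum\log(1+X_t)$ proves the claim for fixed $u$. Tightness makes it uniform. $\square$

### A.2 Proof of Theorem 1

Let $\rho=|\phi_0|$. Suppose first that $\mathbb E\varepsilon_t^2<\infty$ and $p\rho^2\ge1$. The variables $W_j=\rho^{-j}|z_j|$ satisfy $|W_j-W_{j-1}|\le\rho^{-j}|\varepsilon_j|$. They therefore converge to $W$ and are dominated by $\bar W=\sum_{j\ge0}\rho^{-j}|\varepsilon_j|\in L^2$. By Lemma 2, $\mathbb P(W>0)>0$. Conditioning on the latest reset gives
$$H(z)=(1-p)\sum_{j\ge0}p^j\,\mathbb E(\rho^{2j}W_j^2\wedge z^2).\tag{A.2}$$

If $p=\rho^{-\alpha}$ with $\alpha<2$, summing two geometric series gives $\Lambda(z)\le Cz^{-\alpha}\mathbb E\bar W^\alpha$. The term with $z\le\rho^j<\rho z$ gives $\Lambda(z)\ge cz^{-\alpha}$ for large $z$. Now (A.1) proves (iii).

If $p=\rho^{-2}$, the $j$th summand in (A.2) is at most $\mathbb E\bar W^2\wedge z^2\rho^{-2j}$. It tends to $\mathbb EW^2$ when both $j$ and $\log_\rho z-j$ diverge. Thus $H(z)\sim(1-p)\mathbb EW^2\log_\rho z$. Also,
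$$\mathbb P(x_t>z)\le\sum_j\rho^{-2j}\mathbb P(\bar W>z\rho^{-j})\le Cz^{-2}.$$
Take $z=\sqrt n(\log n)^{1/4}$. Then $\max_{t\le n}x_t\le z$ w.p.a.1. The sum $\sum s_t(x_t\wedge z)^2$ has mean $pnH(z)\sim\gamma n\log n$, and its variance is $O(n^2(\log n)^{3/2})$ by Lemma 1. This proves (ii).

In both cases $H$ is unbounded, so $\mathbb Ey_t^2=\infty$. In general, $\mathbb Ey_t^2\ge(1-p)\mathbb E\varepsilon_t^2$, and Minkowski's inequality gives $\|y_t\|_2\le\|\varepsilon_t\|_2\sum_j(p\rho^2)^{j/2}$. These bounds and the ergodic theorem prove (i). $\square$

### A.3 Proof of Theorem 2

The summands of $A_n$ and $M_n$, and their $\theta$-derivatives of each order, are bounded. By Lemma 1 and compactness, $G_n$ and its derivative converge to those of $G$ in probability, uniformly on $\Theta$.

Fix $u>0$ so small that $\chi(u)M(u,1;\theta_0)\ne0$. If $G(\theta)=0$, there is a constant $d$ such that $M(u,v;\theta)=dM(u,v;\theta_0)$ for all $v\in[1,2]$. Since $x_t$ has a positive density on $(0,\infty)$, uniqueness of Laplace transforms gives
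$$g_\theta(ux)=dg_{\theta_0}(ux)\quad\text{for all }x>0.$$
Linear independence of exponentials forces $\phi=\phi_0$. Letting $x\to0$ gives $d=1$, so $\theta=\theta_0$. As $G(\theta_0)=0$, consistency follows.

Similarly, $(\lambda_1,\lambda_2)\dot G=0$ implies that, for some $d$ and all $x>0$,
$$\lambda_1ipuxe^{iu\phi_0x}+\lambda_2(e^{iu\phi_0x}-1)=dg_{\theta_0}(ux).$$
Letting $x\to0$ gives $d=0$, and then $\lambda_1=\lambda_2=0$. Thus $\Gamma$ is nonsingular.

Finally, $A_n^0=A_n-\chi M_n(\cdot\,;\theta_0)$ is an average of bounded martingale differences, so $\|A_n^0\|=O_p(n^{-1/2})$, and likewise at $v=1$. Hence, in norm,
$$G_n(\theta_0)=A_n^0(u,v)M_n(u,1;\theta_0)-A_n^0(u,1)M_n(u,v;\theta_0)=\frac1n\sum_th_t+o_p(n^{-1/2}).$$
Expanding the first-order condition gives $\sqrt n(\tilde\theta-\theta_0)=n^{-1/2}\sum\xi_t+o_p(1)$. The $\xi_t$ are bounded, stationary and ergodic martingale differences, so the central limit theorem applies. $\square$

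When all processes are built from the same $(s_t,\varepsilon_t)$, each $x_t$ is a.s. continuous in the coefficient. The population quantities above are therefore continuous in the true value. The same proof then shows that, under any $\phi_n\to\phi_0$,
$$|\tilde\phi-\phi_n|+|\tilde p-p|=O_p(n^{-1/2}).\tag{A.3}$$

### A.4 Proof of Theorem 3

If $\mathbb Ey_t^2<\infty$, then $\tau=O_p(1)$, and the result follows from Theorems 1–2 and the projection. Assume from now on that $\mathbb Ey_t^2=\infty$ at $\phi_0$. For later use, let the true coefficient be any sequence $\phi_n\in N_n$, to which $H$ and $\Lambda$ now refer. By continuity in the coefficient and monotonicity, $H(z_n)\to\infty$ and $\Lambda(z_n)\to0$ whenever $z_n\to\infty$.

*Step 1: the tuning constants.* Lemma 1(ii) gives $\sup_{z\le\log n}|\hat H(z)-H(z)|\to_p0$. Hence, in probability,
$$\tau^2\sim H(\log n)\to\infty,\quad\Lambda(\tau)\sim k^{-2}\to0,\quad k\le C\tau\le C\log n,\quad m\sim n/\sqrt k.\tag{A.4}$$

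Each of the gaps $(n_0,m]$ and $(2m,3m]$ contains a reset w.p.a.1. On that event, replacing all variables before the gap by independent copies does not change the path after it. When studying sums after a gap, we may therefore treat the earlier tuning constants as nonrandom and the process as stationary. We do so below.

Apply Chebyshev's inequality and Lemma 1 to the sum defining $b$, at the two points $z$ where $m\Lambda(z)=(1\pm\delta)\sqrt k$. By monotonicity, $n\Lambda(b)\sim k$. In particular $b\to\infty$, and
$$a^2\sim nH(b),\qquad b^2\ge cn/\log n,\qquad\tau^2\le2H(b),\qquad a^2/n\to\infty.\tag{A.5}$$
Since $n\mathbb Ew_t^4\le Ca^2b^2$ and $b/a\to0$, Lemma 1 also gives
$$\sum_{t>3m}w_t^2\sim a^2,\qquad\sum_{t>3m}s_tw_t^2\sim pa^2.\tag{A.6}$$

The initial segment is negligible. Choose a nonrandom $m_n=o(n)$ with $3m\le m_n$ w.p.a.1, and define $a_*$ by $n\Lambda(a_*)=(n/m_n)^{1/2}$. Then $m_n\Lambda(a_*)\to0$. By (A.1) and Markov's inequality applied to the truncated sum,
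$$B_n\ge a_*\ \text{ w.p.a.1},\qquad\sum_{t\le3m}x_t^2=o_p(a_*^2).\tag{A.7}$$

*Step 2: the blocks.* Define blocks, $\mathcal A$ and $\mathcal B$ as in Section 3.2, using $s_t$ in place of $\hat s_t$. The expected number of block times is at most $n\mathbb P(x_t>b)/(1-p)\le Ck$. W.p.a.1, every block has length at most $C\log k$.

Whether $t$ belongs to a block is determined by the past. Moreover, $k\mathbb P(|\varepsilon_t|>\log n)\le Ck\Lambda(\tau)\to0$. So w.p.a.1, $|\varepsilon_t|\le\log n$ at all block times.

In a block opening at $j$, put $\tilde x_t=|\phi_n|^{t-j}x_j$. On the preceding events, $|x_t-\tilde x_t|\le(\log n)^C$ and $\tilde x_t\ge b(\log n)^{-C}$. Hence, w.p.a.1,
$$x_t\ge n^{1/3},\qquad|x_t/\tilde x_t-1|\le n^{-1/3}\quad\text{at all block times.}\tag{A.8}$$
By (A.3), $\hat s_t=s_t$ at these times. Thus $\hat{\mathcal A}=\mathcal A$ and $\hat{\mathcal B}=\mathcal B$ w.p.a.1.

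Let $\mathcal G$ be generated by $\mathcal A$, all the $s_t$, and the $\varepsilon_t$ with $t\notin\mathcal A$. The reset closing a block erases the effect of the earlier innovations in that block. So, for each fixed set $A$, the event $\{\mathcal A=A\}$ does not depend on $(\varepsilon_t)_{t\in A}$. Consequently,
$$\text{given }\mathcal G,\text{ the }\varepsilon_t,\ t\in\mathcal A,\text{ are i.i.d. with density }f.\tag{A.9}$$
For the same reason, the $\tilde x_t$ and the quantities
$$D^2=\sum_{\mathcal A}\tilde x_t^2,\qquad\tilde B^2=D^2+\sum_{\mathcal B}s_tx_t^2$$
are $\mathcal G$-measurable.

Let $\iota_t$ indicate that $x_j\le b$ for all $j\le t$ in the cycle of $t$. W.p.a.1, $\iota_t=1\{t\in\mathcal B\}$ for all $3m<t\le n$, because the cycle containing $3m$ stays below $b$. With $Q_0=(n-3m)\mathbb E\iota_tx_t^2\le Ca^2$, Lemma 1 gives
$$Q:=\sum_{\mathcal B}x_t^2=Q_0+O_p(ab),\qquad\sum_{\mathcal B}s_tx_t^2=pQ_0+O_p(ab).\tag{A.10}$$
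Combining (A.6)–(A.8) and (A.10), we obtain
$$\tilde B/B_n\to_p1,\qquad\hat B/B_n\to_p1,\qquad ca\le\tilde B\le D+2a\ \text{ w.p.a.1}.\tag{A.11}$$

*Step 3: the estimator $\bar\phi$.* Let
$$\Psi(z)=\mathbb E\{e^{-x_t}\Phi(z+s_t\phi_nx_t)\},\qquad\nu(v)=\mathbb E\Psi(\varepsilon_t-v)=\mathbb E\{e^{-x_t}\Phi(y_t-v)\}.$$
These functions and their derivatives converge uniformly to their versions at $\phi_0$. Since $\nu'<0$, we have $|\nu(v)-\nu(0)|\ge c(|v|\wedge1)$. Lemma 1(ii) and (A.3) give
$$\|\hat\Psi-\Psi\|_\infty+\|\hat\nu-\nu\|_\infty=O_p(n^{-1/2}).\tag{A.12}$$
So replacing $\hat\Psi,\hat\nu,\tilde p$ by $\Psi,\nu,p$ changes $U$ by $O_p(n^{-1/2})\sum w_t=O_p(a)$.

The variables $w_t\Psi(y_t-\phi x_t)$ and $w_t\{p\nu((\phi-\phi_n)x_t)+(1-p)\nu(\phi x_t)\}$ have the same mean, and both decrease in $\phi$. Applying Lemma 1(ii) to each gives, uniformly in $\phi$,
$$U(\phi)=p\sum_{t>3m}w_t\{\nu((\phi-\phi_n)x_t)-\nu(0)\}+O_p(a).$$
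If $|\phi-\phi_n|\ge K/a$ and $K\le\sqrt k$, the sum has absolute value at least $c(K/a)\sum w_t^2\sim cKa$. Therefore
$$\bar\phi-\phi_n=O_p(1/a).\tag{A.13}$$

*Step 4: equation (2).* For positive constants $c_t$ with $\sum c_t^2=1$, let
$$V(u)=\sum c_t\{\Psi(\varepsilon_t-uc_t)-\nu(0)\}.$$
For $K\ge1$, put $q=\sum c_t^21\{c_t\le K^{-1/2}\}$. Then
$$-\mathbb EV(K)\ge c\sum c_t(Kc_t\wedge1)\ge c(\sqrt Kq+1-q),$$
$$\mathrm{Var}\,V(K)\le q+\sup_{v\ge\sqrt K}\mathrm{Var}\,\Psi(\varepsilon_t-v).$$
The supremum tends to zero as $K,n\to\infty$, and $(\sqrt Kq+1-q)^2\ge\max(1,\sqrt Kq)$. The same argument applies at $-K$. By Chebyshev's inequality, for some $c_0>0$,
$$\mathbb P\{V(K)<-c_0,\ V(-K)>c_0\}\to1\quad\text{as }K,n\to\infty,\tag{A.14}$$
uniformly in $(c_t)$.

Use (A.9) with $c_t=\tilde x_t/D$. At $\phi=\phi_n\pm K/D$, the left side of (2), divided by $D$, equals $V(\pm K)+o_p(1)$. This follows from (A.8), (A.12) and $|\mathcal A|=O_p(\log n)$. By monotonicity, the solution of (2) is $\phi_n+O_p(1/D)$ on $\{\mathcal A\ne\emptyset\}$.

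The selected estimator thus has error $O_p(1/\max(a,D))$, which is $O_p(1/B_n)$ by (A.11). Since $\tau\to_p\infty$, the projection is inactive w.p.a.1. $\square$

### A.5 Proof of Theorem 4

We keep the setting of A.4. Assumption 3 implies that $f$ is bounded and $f'\in L^1\cap L^2$. In particular, $f$ is Hölder continuous of order $1/2$.

*Step 1: the estimated density and score.* The law of $x_t$ dominates $(1-p)$ times that of $|\varepsilon_t|$. By continuity and the Riemann–Lebesgue lemma,
$$\inf_u\mathbb E\{e^{-x_t}|g_{(\phi_n,p)}(ux_t)|^2\}\ge c.$$
The denominator of $\hat\chi$, divided by $n$, is uniformly Lipschitz in $u$. Chebyshev's inequality on a grid of $O(T)$ points and (A.3) show that it exceeds $c/2$ on $[-T,T]$ w.p.a.1.

The corresponding numerator of $\hat\chi(u)-\chi(u)$ is an average of bounded martingale differences, plus a plug-in error that is uniformly $(1+|u|)O_p(n^{-1/2})$. Hence
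$$\zeta_n:=\int_{-T}^T(1+|u|)^{-3}|\hat\chi(u)-\chi(u)|\,du=O_p(n^{-1/2}).$$

Define $f_h$ and $\psi_r$ like $\hat f_h$ and $\hat\psi$, with $\chi$ in place of $\hat\chi$. Let $\mu(v)=\mathbb E\psi_r(\varepsilon_t-v)$. Since $f_h$ is the convolution of $f$ with a Fejér density, $\|f_h-f\|_\infty\le Ch^{-1/2}$. Also, $\|\hat f_h^{(j)}-f_h^{(j)}\|_\infty\le Ch^{j+3}\zeta_n$ for $1\le h\le T$. Therefore
$$\|\hat f_T-f\|_\infty=O_p(n^{-1/14}).\tag{A.15}$$

The derivatives of orders 0 to 6 of $\psi_r$ are bounded by $r^C$. Those of $\hat\psi-\psi_r$ are bounded by $r^C\zeta_n$ w.p.a.1. Both functions are supported in $[-r,r]$, so their Fourier transforms obey the same bounds multiplied by $(1+|u|)^{-6}$. Fourier inversion gives
$$\|\hat\psi-\psi_r\|_\infty+\|\hat\mu-\mu\|_\infty+|\hat\mu'(0)-\mu'(0)|\le r^C(\zeta_n+T^{-4})=O_p(r^Cn^{-1/2}).\tag{A.16}$$

For large $r$ we have $f\le f_r+r^{-1/4}$. Hence $\int\psi_r^2f\le\int f_r'^2/f_r\le I$, where the last step is Cauchy–Schwarz in the convolution. Also $\psi_r\to\psi$ in $f$-measure, because $f_r'\to f'$ in $L^1$. These two facts imply
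$$\int(\psi_r-\psi)^2f\to0,\qquad\mu(0)\to0,\qquad I_r:=-\mu'(0)=\int\psi_r\psi f\to I.\tag{A.17}$$

*Step 2: the quadratic factor.* Define $S$ like $\hat S$, using $\mathcal B,\psi_r,\mu,p$. Since $w_t\le(x_t/\tau\wedge1)(w_t\vee\tau)$, Cauchy–Schwarz and (A.4)–(A.5) give $\mathbb Ew_t\le CH(b)^{1/2}/k$. Thus (A.16) yields
$$\sup_\phi|\hat S(\phi)-S(\phi)|=O_p(r^Ca/k)=O_p(r^Cb).$$

Next, $S(\phi_n)$ is the sum of the martingales
$$S_1=\sum_{\mathcal B}x_t\{s_t\psi_r(\varepsilon_t)-p\mu(0)\},$$
$$S_0=\sum_{\mathcal B}x_t\{(1-s_t)\psi_r(\varepsilon_t-\phi_nx_t)-(1-p)\mu(\phi_nx_t)\}.$$
Split the variance of $S_0$ according to whether $x_t\le\tau$. Using $r=o(\tau)$, (A.1), (A.4) and (A.5), we obtain
$$\mathbb ES_0^2\le r^Cn\{H(\tau)+H(b)\mathbb P(|\varepsilon_t|>|\phi_n|\tau-r)\}\le r^Ca^2/k^2.$$
Replacing $1\{t\in\mathcal B\}$ by $\iota_t$ and using (A.17), second moments also give
$$S_1=O_p(Q_0^{1/2}),\qquad S_1=\Delta+o_p(a),\qquad\text{where }\Delta=\sum_{\mathcal B}s_tx_t\psi(\varepsilon_t).$$

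The quantity $S'(\phi_n)+pI_rQ$ is a martingale with variance at most $r^Ca^2b^2$, and $\sup|S''|\le r^CbQ$. Moreover, $\hat J=pI_rQ+O_p(ab)$. Taylor's formula and (A.13) therefore give
$$\hat\Delta:=\hat S(\bar\phi)+\hat J(\bar\phi-\phi_n)=S_1+O_p(r^Cb).$$
Now $r^Cb=o(\sqrt{ab})$, and $\hat J\ge c(Q+ab)$ w.p.a.1. Put $J=I\sum_{\mathcal B}s_tx_t^2$. By (A.10),
$$\hat\Delta=\Delta+o_p(a)=O_p(a),\qquad\hat J=J+o_p(a^2),\qquad\hat\Delta^2/\hat J=O_p(1).\tag{A.18}$$

*Step 3: the block factor.* Put $c_t=\tilde x_t/\tilde B$ for $t\in\mathcal A$, so that $\sum c_t^2\le1$. Define
$$\tilde Z(u)=\prod_{\mathcal A}\frac{f(\varepsilon_t-uc_t)}{f(\varepsilon_t)},\qquad F_n=\{z:f(z)\le2\eta\ \text{ or }\ |z|>\log n-1\}.$$
Then $\mathbb P(\varepsilon_t\in F_n)\le4\eta\log n+C\Lambda(\tau)=o(1/k)$. Since $f$ is positive and continuous, $F_n$ eventually avoids every compact set. So, uniformly in $|h|\le K$,
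$$\mathbb P(\varepsilon_t-h\in F_n)\le2\mathbb P(\varepsilon_t\in F_n)+2h^2\sup_{|h'|\le K}\int_{F_n+h'}\{(\sqrt f)'\}^2=o(1/k)+o(1)h^2.$$
Let $E_n$ be the set of $u$ for which $\varepsilon_t-uc_t\in F_n$ for some $t\in\mathcal A$. Summing over $\mathcal A$ and using (A.9), we find that $0\notin E_n$ w.p.a.1, and that $E_n\cap[-K,K]$ has Lebesgue measure $o_p(1)$.

We claim that, uniformly for $u\notin E_n$,
$$\prod_{\mathcal A}\frac{\hat f(\varepsilon_t-ux_t/\tilde B)}{f(\varepsilon_t)}\quad\text{and}\quad\prod_{\mathcal A}\frac{f(\varepsilon_t-ux_t/\tilde B)}{f(\varepsilon_t)}\quad\text{equal }\{1+o_p(1)\}\tilde Z(u),\tag{A.19}$$
and that the first product is at most $\{1+o_p(1)\}\tilde Z(u)$ uniformly over all $u$.

Indeed, suppose that $u\notin E_n$ or that the first product is nonzero. Since $|\varepsilon_t|\le\log n$, all the shifts are $O(\log n)$. By (A.8), replacing $x_t$ with $\tilde x_t$ changes them by $O(n^{-1/3}\log n)$. By (A.15) and Hölder continuity, each numerator then differs from $f(\varepsilon_t-uc_t)$ by a relative error $O_p(n^{-1/14}/\eta)$. There are $O_p(\log n)$ factors, which proves the claim.

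*Step 4: tightness.* Let
$$Z^*(u)=\tilde Z(u)\exp\{u\hat\Delta/\tilde B-u^2\hat J/(2\tilde B^2)\}.$$
Lemma 3, applied conditionally on $\mathcal G$, and (A.18) show that $Z^*$ is tight in each $C[-K,K]$. Since $Z^*(0)=1$, its integral is bounded away from zero in probability. We next show that
$$\lim_{K\to\infty}\limsup_n\mathbb P\Big(\int_{|u|>K}Z^*>\delta\Big)=0\quad\text{for every }\delta>0.\tag{A.20}$$

On the event $\{D^2<\tilde B^2/2\}$, we have $\hat J\ge I\tilde B^2/3$ w.p.a.1. The exponential factor is then at most $\exp(\hat\Delta^2/\hat J)e^{-Iu^2/12}$. Since $\mathbb E\{\tilde Z(u)\mid\mathcal G\}=1$, (A.20) holds on this event.

On the complementary event, bound the exponential factor by $\exp(\hat\Delta^2/\hat J)=O_p(1)$, and condition on $\mathcal G$. Let $\hat u$ be the zero of $\sum_{\mathcal A}c_t\{\Psi(\varepsilon_t-uc_t)-\nu(0)\}$. It is tight by (A.14), because $\sum c_t^2\ge1/2$. Replacing $\varepsilon_t$ by $\varepsilon_t+uc_t$ changes $\hat u$ to $\hat u+u$, and $\tilde Z(u)$ is the likelihood ratio of this replacement. Hence
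$$\mathbb E\Big\{1(|\hat u|\le K')\int_{|u|>K}\tilde Z\Big\}=\int_{|u|>K}\mathbb P(|\hat u+u|\le K')\,du\le2K'\,\mathbb P(|\hat u|>K-K').$$
Choosing first $K'$ and then $K$ large proves (A.20).

Now define the local density and the oracle likelihood ratio by
$$q_n(u)=B_n^{-1}\hat\pi(\phi_n+u/B_n),\qquad Z_n(u)=\prod_{t=1}^n\frac{f(\varepsilon_t-us_tx_t/B_n)}{f(\varepsilon_t)}.$$
Up to normalization, $\hat\pi(\phi_n+u/\tilde B)$ is the first product in (A.19) times the exponential factor of $Z^*$. By Step 3 and (A.20), this function is within $o_p(1)$ of $Z^*$ in $L^1(\mathbb R)$. Together with (A.11), this shows that
$$q_n\text{ is asymptotically tight in }L^1(\mathbb R).\tag{A.21}$$

Say that random functions $X_n$ tend to 1 *locally in measure* if $\int_{-K}^K(|X_n-1|\wedge1)\to_p0$ for each $K$. This property is unaffected by replacing $B_n$ with $\tilde B$.

Split $Z_n$ into its factors over $\{t\le3m\}$, $\mathcal B$ and $\mathcal A$. By (A.7) and Lemma 3 on the scale $a_*$, the first tends to 1 uniformly on compact sets. By Lemma 3 on the scale $a$, the second is $\exp\{u\Delta/B_n-u^2J/(2B_n^2)+o_p(1)\}$, uniformly on compact sets. The third is covered by (A.19). In view of (A.18),
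$$q_n(0)>0\ \text{ w.p.a.1},\qquad\frac{q_n}{q_n(0)Z_n}\to1\ \text{ locally in measure}.\tag{A.22}$$

*Step 5: changing the true coefficient.* Let $\phi_n'\in N_n$ be another sequence. Use the same $(s_t,\varepsilon_t)$ and mark the resulting quantities with primes. We prove that
$$\|q_n-q_n'\|_1\to_p0.\tag{A.23}$$
Let $\delta_t=|x_t-x_t'|$ and $\rho=|\phi_n|$. Then
$$\delta_{t+1}\le s_t(|\phi_n'|\delta_t+2n^{-1/2}x_t).$$
W.p.a.1, all cycles meeting $[1,n]$ have length at most $C\log n$. If $t\in\mathcal B$ or $t$ opens a block, the earlier $x$-values in its cycle are at most $b$. For such $t$,
$$\delta_t\le\delta_t^*:=Cn^{-1/2}\sum_{1\le j\le C\log n}\rho^jw_{t-j}s_{t-j}\cdots s_{t-1}.$$
By Cauchy–Schwarz,
$$\mathbb E(\delta_t^{*2}/b^2\wedge1)\le C\log n\sum_{j\le C\log n}p^j\,\mathbb E\{\rho^{2j}w_t^2/(nb^2)\wedge1\}.$$

A summand with $\rho^j\le n^{1/4}$ is at most $n^{-1/2}\Lambda(b)$. For large $n$, other summands occur only if $|\phi_0|>1$. In that case let $j_0$ be the largest integer with $\rho^{j_0}\le n^{1/4}$. By Lemma 2, each such summand is at most
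$$p^j\Lambda(b\rho^{j_0-j})\le Cp^{j_0}\Lambda(b)\le Cn^{-c}\Lambda(b).$$
Since $n\Lambda(b)\le C\log n$, it follows that $\sum_{t>3m}\delta_t^{*2}\le n^{-c}b^2$ w.p.a.1. Iterating the recursion through each block, for at most $C\log k$ steps, then gives $\max_{\mathcal A}|x_t'/\tilde x_t-1|\le n^{-c}$ w.p.a.1, with a smaller $c$.

Now split $Z_n'$ using the unprimed sets. The proof of (A.7) applies to the primed process, so its initial segment is negligible and $B_n'/B_n\to_p1$. On $\mathcal B$, we have $\sum_{\mathcal B}\delta_t^2=o_p(a^2)$. Thus Lemma 3 applies, and the linear and quadratic coefficients are $\Delta+o_p(a)$ and $J+o_p(a^2)$. On $\mathcal A$, the proof of (A.19) for the second product applies with $x_t'$ in place of $x_t$. Hence $Z_n'/Z_n\to1$ locally in measure.

By (A.21)–(A.22) for both processes, $q_n'/q_n$ equals a random constant times $1+o_p(1)$ on a set of mass $1-o_p(1)$ under both densities. That constant must tend to 1, which proves (A.23).

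*Step 6: comparison with the oracle.* Draw the true coefficient $\phi^*$ uniformly from $N_n$. The preceding conclusions hold along every sequence in $N_n$, so they hold under this mixture. Let $\pi$ be the posterior density given all the oracle's observations. On $N_n$, it is proportional to
$$\varpi_\phi(y_0)\prod_{t=1}^nf(y_t-s_t\phi x_t),\qquad\varpi_\phi(y)=\mathbb E_\phi f(y-s_t\phi x_t).$$
The stationary density $\varpi$ is positive and jointly continuous. Hence $\varpi_\phi(y_0)/\varpi_{\phi^*}(y_0)\to_p1$ uniformly on $N_n$.

Given the oracle's observations, draw $\phi^{**}$ from $\hat\pi$ independently of $\phi^*$. Let $u^*=B_n(\phi^{**}-\phi^*)$. By (A.21), $u^*$ is tight. Since $B_n/\sqrt n\to_p\infty$, we have $\phi^{**}\in N_n$ w.p.a.1. Then (A.21)–(A.22) give
$$X:=\frac{\hat\pi(\phi^*)\pi(\phi^{**})}{\pi(\phi^*)\hat\pi(\phi^{**})}=\frac{q_n(0)Z_n(u^*)}{q_n(u^*)}\{1+o_p(1)\}\to_p1.$$
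The conditional density of $\phi^*$ is $\pi$, so
$$\tfrac12\mathbb E\|\pi-\hat\pi\|_1\le\mathbb E\iint\{\pi(v)\hat\pi(v')-\hat\pi(v)\pi(v')\}_+\,dv\,dv'=\mathbb E(1-X)_+\to0.\tag{A.24}$$

*Proof of (i).* Under the mixture, $\int_{-\infty}^{\phi^*}\pi$ is exactly uniform. By (A.24), $\int_{-\infty}^0q_n$ is asymptotically uniform under the mixture. By (A.23), its law is asymptotically the same at all points of $N_n$. This proves (i).

*Proof of (ii).* We have $\sup_u|\ell(\lambda u)-\ell(u)|\to0$ as $\lambda\to1$. By (A.11) and (A.24), $1-\hat V(d)$ therefore differs from the posterior risk $\int\ell(B_n(d-\phi))\pi(\phi)d\phi$ by $o_p(1)$, uniformly in $d$. So $\hat\phi$ minimizes the posterior risk up to $o_p(1)$, and taking expectations gives the first assertion.

The functional $q\mapsto\inf_d\int\ell(d-u)q(u)du$ is $L^1$-continuous and is positive at every probability density. Thus (A.21) gives the second assertion.

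*Proof of (iii).* Every value of $\hat\phi^\delta$ maximizes $\hat V$ to within $\delta$. Hence
$$\bar R_n(\hat\phi^\delta)\le\inf_{\phi^\dagger}\bar R_n(\phi^\dagger)+\delta+o(1).$$
In local coordinates, $\hat V$ equals the convolution $(1-\ell)*q_n$ up to a uniform $o_p(1)$ error. Consider nonnegative continuous functions $V\not\equiv0$ that vanish at infinity. On these, the map from $V$ to the normalized density $\{V-(1-\delta)\max V\}_+$ is continuous from the supremum norm to $L^1$.

By (A.21) and (A.23), the oscillation of $R_n(\hat\phi^\delta,\cdot)$ over $N_n$ therefore tends to zero. Since an average risk never exceeds the corresponding maximal risk, (iii) follows.

*Proof of (iv).* By (A.21), approximate maximizers of $(1-\ell)*q_n$ are tight. So $B_n(\hat\phi-\phi_0)=O_p(1)$.

Put $\Delta_n=B_n^{-1}\sum_ts_tx_t\psi(\varepsilon_t)$. In both special cases,
$$\log Z_n(u)=u\Delta_n-Iu^2/2+o_p(1)$$
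uniformly on compact sets. This is exact for normal $f$. In the boundary case it follows from Theorem 1(ii) and Lemma 3.

The sequence $\Delta_n$ is tight, because $Z_n/Z^*\to1$ locally in measure and $Z^*$ is tight. By (A.21)–(A.22), $q_n$ is within $o_p(1)$ in $L^1$ of the $\mathcal N(\Delta_n/I,1/I)$ density. Part (i) then shows that $\Phi(-\Delta_n/\sqrt I)$ is asymptotically uniform, so $\Delta_n/\sqrt I\to_d\mathcal N(0,1)$.

Finally, $1-\ell$ is a mixture of indicators of symmetric intervals. Its convolution with a normal density is therefore uniquely maximized at the mean. Hence $B_n(\hat\phi-\phi_0)=\Delta_n/I+o_p(1)$, which completes the proof. $\square$

## References

Bickel, P. J. (1982). On adaptive estimation. *Annals of Statistics* 10, 647–671.

Blanchard, O. J. and Watson, M. W. (1982). Bubbles, rational expectations and financial markets. In P. Wachtel (ed.), *Crises in the Economic and Financial Structure*. Lexington Books.

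Butucea, C. and Vandekerkhove, P. (2014). Semiparametric mixtures of symmetric distributions. *Scandinavian Journal of Statistics* 41, 227–239.

Davis, R. A., Knight, K. and Liu, J. (1992). M-estimation for autoregressions with infinite variance. *Stochastic Processes and their Applications* 40, 145–180.

Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer.

Johansen, S. and Lange, T. (2013). Least squares estimation in a simple random coefficient autoregressive model. *Journal of Econometrics* 177, 285–288.

Koul, H. L. and Pflug, G. Ch. (1990). Weakly adaptive estimators in explosive autoregression. *Annals of Statistics* 18, 939–960.

Koul, H. L. and Schick, A. (1996). Adaptive estimation in a random coefficient autoregressive model. *Annals of Statistics* 24, 1025–1052.

Kreiss, J.-P. (1987). On adaptive estimation in stationary ARMA processes. *Annals of Statistics* 15, 112–133.

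Ling, S. (2005). Self-weighted least absolute deviation estimation for infinite variance autoregressive models. *Journal of the Royal Statistical Society, Series B* 67, 381–393.

Lux, T. and Sornette, D. (2002). On rational bubbles and fat tails. *Journal of Money, Credit and Banking* 34, 589–610.

Pitman, E. J. G. (1939). The estimation of the location and scale parameters of a continuous population of any given form. *Biometrika* 30, 391–421.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Yang, X., Li, D. and Zhang, T. (2024). Bubble modeling and tagging: A stochastic nonlinear autoregression approach. arXiv:2401.07038. Accepted in *Statistica Sinica*, doi:10.5705/ss.202025.0450.
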